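# WHAT REPRESENTATION DOES IN-CONTEXT LEARNING NEED: A CHARACTERIZATION ON THE HIDDEN FACTOR TASK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the hidden factor task of Fu et al. (2023), an unknown attribute of the inputs determines the labels, and the labels are renamed at random in every prompt. They showed that a perfect in-weights representation, followed by pattern matching and copy-paste, suffices for independent attributes. We determine what is necessary, for every family of attributes and every learner. First, we characterize the learnable families and find the optimal error at every context length up to a universal constant. Second, we prove a representation theorem. From any learner that succeeds with $n$ examples over $N$ possible inputs, one can extract a fixed collection of attention heads on which pattern matching and copy-paste solve the task. The context only has to supply a code of length $O(n\log^2N)$, and this bound is tight up to a factor $(\log N)^{o(1)}$. The heads need only rank examples correctly: neither a perfect representation nor identification of the hidden factor is necessary. A short code for the perfect representation is forced once the learner must also recognize unseen labels, and we find the optimal error in that case too.

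## 1 INTRODUCTION

A Transformer can use a few labelled examples in its prompt to classify a new input (Brown et al., 2020). Its prediction draws on information stored in the weights and on information read from the context (Chan et al., 2022). Fu et al. (2023) designed a task that separates the two. Each input has several factors, such as color and shape. One hidden factor generates the labels of a sequence, through a mapping that is shuffled between sequences.

Their experiments suggest that a good *in-weights component* is necessary for in-context learning. They also suggest that performance follows an *in-context component* that identifies the hidden factor. Their construction supplies a mechanism: pattern matching selects a factor, and copy-paste retrieves a label.

A construction does not show whether another learner could succeed where this mechanism fails. We therefore ask: *which representation must exist whenever in-context learning is possible at all?*

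### 1.1 Main conclusions

(i) Learning is possible exactly when a combinatorial parameter, the *fork dimension*, is finite.

(ii) **A small ranking representation is necessary and sufficient.** The context length needed by the best learner and the code length of the best representation agree up to logarithmic factors. Pattern matching with copy-paste is therefore a universal mechanism for this task.

(iii) High accuracy does not require identifying the hidden factor. Identification is possible exactly when unseen labels can be detected.

### 1.2 Contributions

- We determine the optimal error of every family at every context length, up to a constant (Theorem 3.1).
- We extract a representation from an arbitrary learner and prove the converse (Theorem 3.2). We also show that the extraction is nearly optimal (Proposition 3.3).
- We characterize when the hidden factor can be identified (Theorem 3.4).

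## 2 TASK DESIGN

This section defines the task, the representations and the complexity measures. We assume no independence between factors and no bound on the number of factors or values.

### 2.1 Task Construction

Let $X$ be a countable input set. When it is finite, write $N=|X|\ge2$. A **factor** $h$ assigns a value to each input. Factors that induce the same partition of $X$ are identified. Let $H$ be a nonempty family of factors, and let $H_S$ be the set of partitions it induces on $S\subseteq X$.

A sequence is generated by a hidden factor $h\in H$ and a distribution $\mu$ on $X$. The context inputs $x_1,\dots,x_n$ and the query $x$ are independent draws from $\mu$. As in the setting $D_{\rm rnd}$ of Fu et al., the values of $h$ receive distinct random labels, here independent uniform numbers in $[0,1]$. The labels thus reveal only the **pattern** of the context, meaning which positions share a value.

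A **learner** is any rule, possibly randomized, that takes the inputs and the pattern and returns one of the context labels. It may depend on $H$, but not on $h$ or $\mu$.

The learner **misses** if the query's label occurs in the context and the learner returns another one. An oracle that knows $h$ is correct exactly when that label occurs. So the probability of a miss is the accuracy lost relative to the oracle. Define
$$R_n=\inf_{\text{learner}}\ \sup_{h\in H,\ \mu}\ \Pr(\text{miss}),\qquad n^*=\min\{n\ge2:R_n\le1/1200\}.$$

### 2.2 Model

A **head** with $r$ slots is a score function $K:X\times(X\sqcup[r])\to\mathbb R$. A **binding** assigns distinct labels, or equivalently distinct values of $h$, to some of the slots. The **key** of an example with input $a$ is the slot bound to its label if there is one, and is $a$ otherwise. Slots hold the part of the label mapping that the model stores explicitly.

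**Definition 2.1.** *(In-weights component) A head $K$ serves $h$ if, for some binding,*
$$K(x,\mathrm{key}(a))>K(x,\mathrm{key}(b))\quad\text{whenever }h(x)=h(a)\ne h(b).\tag{1}$$
*An in-weights component for $H$ is a set of $M$ heads with $r$ slots such that each $h\in H$ is served by one of them. Its code length is $\log_2M+r$. Let $s^*$ be the least code length.*

A component is used in two steps.

- **Pattern matching.** Choose any head and any binding to context labels for which (1) holds on all triples of distinct context positions. This pair is the **in-context component**.
- **Copy-paste.** Return the label of a context example whose key maximizes $K(x,\cdot)$. This is one hard attention operation.

The *perfect* component of Fu et al. is the special case with no slots and one head $K_h(x,a)=\mathbf 1[h(x)=h(a)]$ for each factor. Its code length is $\log_2|H|$.

### 2.3 Analysis Framework

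Let $F$ be a class of maps between finite sets $Q\to A$. It is a **pseudo-cube** if it is nonempty and, for every $f\in F$ and $x\in Q$, some member of $F$ differs from $f$ exactly at $x$.

The **DS dimension** of $F$ is the largest size of a set $Q'\subseteq Q$ such that $F|_{Q'}$ contains a pseudo-cube (Daniely & Shalev-Shwartz, 2014). The **Natarajan dimension** is defined in the same way, with a product of two-element sets in place of a pseudo-cube. Both are zero for the empty class.

**Definition 2.2.** *(Fork dimension) For disjoint finite sets $A,Q\subseteq X$, let $H(A,Q)$ consist of the maps $f:Q\to A$ for which some $h\in H$ is injective on $A$ and satisfies $h(x)=h(f(x))$ for all $x\in Q$. Set*
$$t=\sup_{A,Q}\ \mathrm{Natarajan}\big(H(A,Q)\big),\qquad D_n=\max_{|A|+|Q|\le n+1}\mathrm{DS}\big(H(A,Q)\big).$$
*We call $t$ the fork dimension and the elements of $A$ anchors.*

In words, $t$ is the largest number of queries that can each be attached, independently, to either of two anchors, while all anchors keep distinct values.

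### 2.4 Comparison with Other Analyses

Table 1: Scope of the closest results.

| | Fu et al. (2023) | Multiclass PAC theory | This paper |
|---|---|---|---|
| Labels | Shuffled | Fixed | Shuffled |
| Family | Independent factors | Arbitrary | Arbitrary |
| Learner | One construction | Arbitrary | Arbitrary |
| Representation | Assumed perfect | Not modelled | Derived from the learner |

**Comparison with fixed labels.** The DS dimension characterizes multiclass learning (Brukhim et al., 2022). Pabbaraju (2026), building on Hanneke et al. (2026), obtained the optimal rate. There the target is a function of the query alone. In our task, both the available answers and whether a query counts depend on the context. We use Pabbaraju's inequality as a tool, but the resulting theory differs. A Natarajan-type dimension decides learnability even with infinitely many values, and a learnable family need not have error $O(1/n)$.

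**Comparison with pairwise learning.** Partitions and graphs have been studied under losses on pairs of inputs (Kushagra et al., 2018; Coregliano & Malliaris, 2024). Retrieval is a different problem. If every value has probability $1/n$, calling all pairs different has pairwise error $1/n$ and retrieves nothing. Conversely, Proposition 3.3(c) gives error-free retrieval for a family whose pair relations have arbitrarily large VC dimension.

## 3 RESULTS

Section 3.1 determines when learning is possible. Section 3.2 derives the representation, and Section 3.3 treats identification of the hidden factor. Complete proofs are in Appendices C–F.

### 3.1 When is in-context learning possible?

**Key points** **1) Forks are the only obstruction to learning. 2) The optimal error is of order $D_n/n$.**

**Theorem 3.1.** *For every $H$ and $n\ge1$,*
$$\frac{D_n}{200(n+1)}\le R_n\le\frac{8D_n}{n+1},\qquad \min\Big\{t,\Big\lfloor\frac{n+1}3\Big\rfloor\Big\}\le D_n\le3t\log_2(n+1).$$
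*Hence $R_n\to0$ if and only if $t<\infty$. There is a family with $t=1$ and $nR_n\to\infty$.*

**Proof Sketch** Split a finite sample at random and use one half to name the values. The possible partitions then fall into groups, each of which is a fixed-label class inside some $H(A,Q)$. In expectation, at least one eighth of the leave-one-out ambiguity stays within the groups, where the fixed-label density inequality bounds it.

For $E$ factors, however correlated, $D_n\le\log_2E$. Thus $R_n\le8\log_2E/(n+1)$, whatever the number of values.

### 3.2 What representation does it need?

**Key points** **1) Every successful learner yields an in-weights component. 2) Pattern matching and copy-paste on that component are optimal up to logarithmic factors.**

**Theorem 3.2.** *(Representation theorem) Let $|X|=N$ and $k=\lceil24\ln N\rceil$.*

*(a) Suppose that, at one context length $n\ge2$, a learner misses with probability at most $1/1200$ for all $h\in H$ and all $\mu$. Then $H$ has an in-weights component with*
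$$r\le nk,\qquad\log_2M\le nk\log_2(N^2+1).$$
*Each head is determined by the learner's answers on $k$ fixed prompts in which two positions are left blank.*

*(b) Fix any in-weights component, any $h\in H$, any $\mu$ and $\delta\in(0,1)$. Pattern matching always has a solution. With probability at least $1-\delta$ over a context of length $m$, copy-paste with any solution misses with probability at most*
$$\frac{16}{m}\log_2\frac{2M(2m+1)^{r+1}}{\delta}.$$

*Consequently,*
$$s^*=O(n^*\log^2N)\qquad\text{and}\qquad n^*=O\big((s^*+1)\log(s^*+2)\big).$$

Part (a) starts from approximate success at a single length. The resulting head, with its binding, never misses on any context of any length generated by its factor.

**Proof Sketch** A prompt with two blanks turns the learner into a judge between two candidate examples. By the minimax theorem, a majority of $k$ such prompts judges every triple correctly. The values occurring in these prompts become the slots.

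The remaining difficulty is to turn comparisons into scores. The judge is reliable only on correctly labelled candidates, and a head does not know which inputs have stored values. We remove the unreliable candidates by a second comparison, in which query and candidate exchange roles. Counting wins among the rest gives (1). Part (b) is a double-sample argument for triples.

The next result shows that the size bound and the form of Definition 2.1 are both needed.

**Proposition 3.3.**

*(a) For all $j\ge1$ and $u\ge2$, there is a family on $N=ju+2$ inputs with $n^*=O(j)$ and $s^*\ge j(\log u)^{2-o(1)}$ as $u\to\infty$, uniformly in $j$.*

*(b) There is a family served by one head with one slot that needs at least $2^{N-1}/N$ heads without slots.*

*(c) For $N$ divisible by $3$, there is a family of $2^{N/3}$ factors served by one head without slots. It has $R_n=0$ for all $n$. Yet $n$ examples identify a uniformly random hidden factor with probability at most $2^{n-N/3}$.*

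### 3.3 When can the hidden factor be identified?

**Key points** **If the learner must recognize unseen labels, the perfect component has a short code and pattern matching recovers the hidden factor.**

Now require the answer "new" when the query's label is absent from the context, and count every wrong answer. Let $R_n^+$ be the resulting minimax error.

A **pattern cube** on a finite nonempty set $S$ is a nonempty $W\subseteq H_S$ with the following property: for every $P\in W$ and $x\in S$, another member of $W$ agrees with $P$ on $S\setminus\{x\}$. Let $d$ be the supremum of $|S|$ over pattern cubes, or zero if there are none.

**Theorem 3.4.** *For every $H$ and $n\ge1$,*
$$\frac1{120}\min\Big\{1,\frac d{n+1}\Big\}\le R_n^+\le\min\Big\{1,\frac d{n+1}\Big\}.$$
*Suppose $d<\infty$. Then $|H_S|\le(|S|+1)^d$ for every finite $S$. Moreover, with probability at least $1-\delta$ over a context of length $m$, every $g\in H$ with the observed pattern also has the true pattern after a fresh query is added, except with probability at most $\frac{16}m\log_2\big(2(2m+1)^{d+1}/\delta\big)$.*

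In particular, error below $1/120$ at length $n$ forces $d\le n$. The perfect component then has code length at most $n\log_2(N+1)$. A factor identified in the sense of the theorem also answers "new" correctly, so such identification is possible exactly when $d<\infty$.

**Proof Sketch** Functions of a partition are spanned by products of equality tests along a path. Cutting the path at one point reduces every such function to functions of few inputs. Counting dimensions then bounds both the number of patterns and the prediction error.

**Comparison with previous work on the mechanism** Attention over labelled examples (Vinyals et al., 2016), induction heads (Olsson et al., 2022) and task vectors (Hendel et al., 2023) were proposed or observed in particular models. Theorem 3.2 shows that, on this task, a short task code and one retrieval head can replace any learner at a logarithmic cost in context length.

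## 4 LIMITATION

The results are information-theoretic. A component may contain exponentially many heads, and we bound neither their embedding dimension nor the time needed to select one. The heads come from a learner's answers and need not appear in its internal activations. We assume noiseless labels and success under every input distribution. Training dynamics are not analyzed.

## 5 CONCLUSION

The fork dimension decides whether a hidden factor task can be learned in context. Whenever it can, a fixed ranking representation and a short in-context code suffice, and the code length matches the optimal context length up to logarithmic factors. This proves a general form of the claim of Fu et al. (2023) that an in-weights component is necessary. Their perfect component corresponds to the stronger task of also detecting unseen labels.

## REFERENCES

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

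M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. *STOC*, 2008.

T. Brown et al. Language models are few-shot learners. *NeurIPS*, 2020.

N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.

S. Cambie, B. Chornomaz, Z. Dvir, Y. Filmus, and S. Moran. A Sauer–Shelah–Perles lemma for lattices. *Electronic Journal of Combinatorics*, 2020.

S. Chan et al. Data distributional properties drive emergent in-context learning in transformers. *NeurIPS*, 2022.

L. Coregliano and M. Malliaris. High-arity PAC learning via exchangeability. arXiv:2402.14294, 2024.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

O. David, S. Moran, and A. Yehudayoff. Supervised learning through the lens of compression. *NeurIPS*, 2016.

J. Fu, T. Yang, Y. Wang, Y. Lu, and N. Zheng. How does representation impact in-context learning: A exploration on a synthetic task. arXiv:2309.06054, 2023.

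S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

R. Hendel, M. Geva, and A. Globerson. In-context learning creates task vectors. *Findings of EMNLP*, 2023.

S. Kushagra, S. Ben-David, and I. Ilyas. Semi-supervised clustering for de-duplication. arXiv:1810.04361, 2018.

L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 1975.

S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.

B. Natarajan. On learning sets and functions. *Machine Learning*, 1989.

C. Olsson et al. In-context learning and induction heads. arXiv:2209.11895, 2022.

C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

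V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

O. Vinyals et al. Matching networks for one shot learning. *NeurIPS*, 2016.

## A CITED RESULTS

Besides textbook tools, we use four results.

**Fact A.1** (Pabbaraju, 2026). If $F\subseteq A^Q$ has DS dimension at most $D$, with $A$ and $Q$ finite, then $\sum_{x\in Q}\big(|F|-\big|F|_{Q\setminus\{x\}}\big|\big)\le D|F|$.

**Fact A.2** (Natarajan, 1989). If $A$ and $Q$ are finite and nonempty and $F\subseteq A^Q$ has Natarajan dimension at most $t$, then $|F|\le(|Q||A|^2)^t$.

**Fact A.3** (Brukhim et al., 2022). There are finite pseudo-cubes of Natarajan dimension $1$ on arbitrarily many coordinates.

**Fact A.4** (Alon et al., 2021). There are classes $C_u\subseteq\{0,1,*\}^{[u]}$ of VC dimension $1$ such that every disambiguation has at least $L_u=u^{(\log u)^{1-o(1)}}$ members.

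Here a set is shattered if all binary patterns occur on it. A total binary function *extends* $c$ if it agrees with $c$ wherever $c\ne*$. A *disambiguation* is a set of total functions containing an extension of each member of the class.

## B OTHER RELATED WORK

Without slots, condition (1) is the strict separation property of Balcan et al. (2008). They assume it of a given similarity function, whereas we derive it from learnability.

Several techniques are borrowed. Prediction by orienting edges is due to Haussler et al. (1994). The minimax step follows Moran & Yehudayoff (2016) and David et al. (2016). Double sampling is due to Vapnik & Chervonenkis (1971), and the comparison of fractional and integral covers to Lovász (1975). In Appendix F, the triangular elimination follows Hanneke et al. (2026), and the basis count follows Pabbaraju (2026). Cambie et al. (2020) prove a Sauer lemma for lattices under a different notion of shattering.

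## C PROOF OF THEOREM 3.1

Write $z_+=\max\{z,0\}$. Fixing some coordinates of a pseudo-cube to values that occur together leaves a pseudo-cube on the other coordinates. By induction, a pseudo-cube on $D$ coordinates has at least $2^D$ members.

**Lemma C.1.** *Let $W$ be a finite set with a finite list of nonempty subsets, called edges. Suppose an integer $b\ge0$ satisfies $\sum_e(|e\cap U|-1)_+\le b|U|$ for all $U\subseteq W$. Then a winner can be chosen in each edge so that every element loses in at most $b$ of the edges containing it.*

*Proof.* The number of edges meeting $U$ is
$$\sum_{P\in U}\deg P-\sum_e(|e\cap U|-1)_+\ \ge\ \sum_{P\in U}(\deg P-b).$$
By Hall's theorem, we can match $(\deg P-b)_+$ copies of each $P$ to distinct edges containing $P$. Choose the remaining winners arbitrarily. □

**Upper bound.** Fix $S\subseteq X$ with $|S|\le n+1$. For $x\in S$, take the partitions in $H_S$ in which $x$ is not a singleton, and group them by their restriction to $S\setminus\{x\}$. These groups are the edges in direction $x$. We verify Lemma C.1 with $b=8D_n$.

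Fix $U\subseteq H_S$ and $T\subseteq S$. For $P\in U$, let $Q(P)$ be the set of points outside $T$ whose block meets $T$. Divide $U$ into *cells* according to the pair $\big(Q(P),\,P|_{S\setminus Q(P)}\big)$.

Within a cell, the set $Q=Q(P)$ and the partition of $T$ are fixed. Let $A$ contain one point from each block of that partition. Each $P$ in the cell is determined by the map $f_P\in H(A,Q)$ that sends a point to the anchor in its block. These maps form a class of DS dimension at most $D_n$.

For an edge $e$ in direction $x\notin T$, let $e_T$ consist of the members of $e\cap U$ in which the block of $x$ meets $T$. Put $e_T=\emptyset$ if $x\in T$. The members of $e_T$ lie in one cell, and their maps agree outside $x$. The cell and the map outside $x$ determine $P|_{S\setminus\{x\}}$, and hence determine $e$. Applying Fact A.1 to each cell gives
$$\sum_e(|e_T|-1)_+\le D_n|U|.\tag{2}$$

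Now choose $T$ uniformly at random, and suppose $|e\cap U|=\ell\ge2$. These $\ell$ partitions attach $x$ to disjoint nonempty subsets of $S\setminus\{x\}$. Each subset meets $T$ with probability at least $1/2$, independently of the others and of the event $x\notin T$. So the first partition and any given other one both lie in $e_T$ with probability at least $1/8$. Hence $\mathbb E(|e_T|-1)_+\ge(\ell-1)/8$. Averaging (2) proves the hypothesis of the lemma.

Fix winners for every $S$. If the query equals a context input, the learner copies its label. Otherwise it takes $S$ to be the set of all inputs, including the query. It follows the winner of the edge specified by the context, and answers arbitrarily if there is no such edge.

Given $n+1$ inputs, let each serve as the query in turn. The set $S$ stays the same, and each miss corresponds to a different edge lost by the true partition. There are thus at most $8D_n$ misses. Exchangeability gives $R_n\le8D_n/(n+1)$.

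**Lower bound.** Assume $D_n\ge1$, which forces $n\ge2$. Take a pseudo-cube $F\subseteq H(A,Q)$ with $|Q|=D_n$ and $|A|+|Q|\le n+1$. Give each point of $A\cup Q$ mass $p=1/(n+1)$, and add the remaining mass to one anchor. Choose $f\in F$ uniformly and use a factor realizing it.

Suppose the query is $x\in Q$ and is absent from the context. Condition on the inputs and on $f$ outside $x$. This determines the pattern, and $f(x)$ is uniform on some set of $\ell\ge2$ anchors. If $J$ of these anchors occur in the context, the learner misses with probability at least $(J-1)_+/\ell$.

For any two anchors, the probability that both occur and $x$ does not is at least
$$n(n-1)p^2(1-3p)^{n-2}\ge\tfrac29e^{-3}>\tfrac1{100}.$$
For the heavier anchor, this calculation uses only a portion $p$ of its mass. Pair one of the $\ell$ anchors with each of the others. This shows that, given query $x$, the miss probability is at least $(\ell-1)/(100\ell)\ge1/200$. Summing over $x\in Q$ proves the bound.

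**Relation to $t$.** A product of two-element sets on $j$ queries uses at most $2j$ anchors, and unused anchors may be deleted. This gives the lower bound on $D_n$. For the upper bound, Fact A.2 applied to a pseudo-cube gives $2^{D_n}\le(n+1)^{3t}$.

**A rate slower than $1/n$.** Take pseudo-cubes $F_i\subseteq Y_i^{Q_i}$ from Fact A.3, with $Y_i$ finite and $|Q_i|\to\infty$. Let $X$ be the disjoint union of all the sets $Q_i$ and $A_i=Q_i\times Y_i$. For $f\in F_i$, let $h_f$ pair each $x\in Q_i$ with $(x,f(x))$ and leave all other inputs as singletons.

The class $H(A_i,Q_i)$ contains a copy of $F_i$, so $D_n\to\infty$. Only points of the sets $Q_i$ have two possible partners. Two independent forks would have to lie in the same $Q_i$, and would give $F_i$ Natarajan dimension at least $2$. Hence $t=1$. □

## D PROOF OF THEOREM 3.2

### D.1 Extracting the heads

Replace the learner by its most likely answer. Whenever that answer is wrong, the original learner is wrong with probability at least $1/2$. The resulting deterministic learner $\mathcal L$ therefore misses with probability at most $1/600$. Define it arbitrarily on impossible contexts.

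Fix $h\in H$. We may assume $h$ is not constant, since every head serves a constant factor. A *triple* is $(x,a,b)$ with $h(x)=h(a)\ne h(b)$, where $a=x$ is allowed. A *template* has $n$ positions: two are blank, and the others hold examples labelled by $h$. It *decides* a triple if, for both placements of the labelled examples $a,b$ in the blanks, $\mathcal L$ returns the label of $a$ on query $x$.

**Step 1: a few templates decide all triples.** Let $\nu$ be any distribution on triples. Let $q$ be the minimum, over templates, of the $\nu$-probability of an undecided triple.

Draw $n$ triples $(x_i,a_i,b_i)$ independently from $\nu$, and write their entries on $3n$ distinct tickets. Draw a context and a query uniformly from the tickets, with replacement. Let $E_i$ be the event that:

- the query is ticket $x_i$;
- the context contains tickets $a_i$ and $b_i$ exactly once each, and does not contain ticket $x_i$.

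These events are disjoint and independent of what is written on the tickets. Moreover,
$$\Pr(E_i)=\frac{n(n-1)}{(3n)^3}\Big(1-\frac1n\Big)^{n-2}\ge\frac1{27en}.$$

Given $E_i$, blanking the positions of $a_i$ and $b_i$ leaves a template independent of the $i$-th triple. Both placements are equally likely. The miss probability is therefore at least $q/(54e)$, so $q\le54e/600<1/4$.

By the minimax theorem, there is a distribution on templates that decides each triple with probability at least $3/4$. Draw $k$ templates from it. By Hoeffding's inequality, a given triple is decided by at most half of them with probability at most $e^{-k/8}\le N^{-3}$. There are fewer than $N^3$ triples. So we can fix $k$ templates such that every triple is decided by a strict majority.

**Step 2: comparisons between keys.** Call the values occurring in these templates *stored*. Number them $1,\dots,\rho$, where $\rho\le\min\{N,nk\}$, and bind them to the corresponding slots. The *record* is the list of templates with values replaced by these numbers. Over all $h$, there are at most $(N^2+1)^{nk}$ records. It remains to build a head serving $h$ from the record and $\mathcal L$ alone.

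A slot $j\le\rho$ stands for the first example with number $j$ in the record. A key $a\in X$ stands for input $a$ with a fresh label. Distinct input keys receive distinct fresh labels.

For distinct keys, write $\kappa\succ_x\kappa'$ if, in a strict majority of templates, $\mathcal L$ returns the label of $\kappa$ on query $x$ under both placements of the two examples. The relations $\kappa\succ_x\kappa'$ and $\kappa'\succ_x\kappa$ cannot both hold.

Call a key *valid* if it is a slot $j\le\rho$ or an input whose value is not stored. Every actual example has a valid key. Inserting two valid keys with different values produces the true pattern under $h$. Step 1 therefore gives
$$\kappa\succ_x\kappa'\quad\text{if both keys are valid, }\kappa\text{ has value }h(x),\text{ and }\kappa'\text{ does not}.\tag{3}$$

**Step 3: scores.** Define
$$Z_x=\{a\in X:\ a\succ_xj\ \text{ and }\ x\succ_aj\ \text{ for all }j\le\rho\}.$$
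For input keys, set
$$K(x,a)=\begin{cases}2+|\{b\in Z_x\setminus\{a\}:a\succ_xb\}|,&a\in Z_x,\\0,&a\notin Z_x.\end{cases}$$
For a slot $j\le\rho$, set $K(x,j)=1$ if $j\succ_xi$ for every other slot $i\le\rho$. All remaining slot scores are zero. This definition uses only the record and $\mathcal L$. We check (1) in two cases.

*Case 1: $h(x)$ is stored in slot $j$.* By (3), $j$ beats every other valid key at $x$. Thus $K(x,j)=1$, every other slot has score zero, and no valid input key belongs to $Z_x$. So (1) holds.

*Case 2: $h(x)$ is not stored.* Let $B$ be the block of $x$. For $a\in B$, applying (3) at both $x$ and $a$ shows that $a\in Z_x$. If instead the value of $a$ is stored in slot $j$, then (3) gives $j\succ_ax$, so $a\notin Z_x$. Hence $Z_x$ contains $B$ and consists of valid keys.

By (3), each member of $B$ beats each member of $Z_x\setminus B$. Members of $B$ therefore score at least $2+|Z_x\setminus B|$. Members of $Z_x\setminus B$ score at most $1+|Z_x\setminus B|$. Every other key scores at most $1$. So (1) holds again, which proves (a). □

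### D.2 Pattern matching

**Lemma D.1.** *Fix a set of conflicts $(i,J)$, where $i\in[2m]$, $J\subseteq[2m]\setminus\{i\}$ and $|J|\le2$. Call $S\subseteq[2m]$ clean if it contains no set $\{i\}\cup J$ given by a conflict. Let $Z(S)$ count the indices $i$ that have a conflict with $J\subseteq S$. For a uniformly random $m$-element subset $S$,*
$$\Pr(S\text{ is clean and }Z(S)\ge z)\le(2m+1)2^{-z/8}.$$

*Proof.* First choose $S$ by independent fair coins. For a fixed $T\subseteq[2m]$, let $Z_T$ count the $i\in T$ that have a conflict with $J\subseteq S\setminus T$. Given $S\setminus T$, cleanliness requires all these indices to lie outside $S$. Hence $\mathbb E[\mathbf 1_{\rm clean}2^{Z_T}]\le1$.

For uniformly random $T$, we have $\mathbb E_TZ_T\ge Z(S)/8$. Jensen's inequality gives $\mathbb E[\mathbf 1_{\rm clean}2^{Z(S)/8}]\le1$. Apply Markov's inequality and condition on $|S|=m$, an event of probability at least $1/(2m+1)$. □

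A head serving $h$, with its binding restricted to the observed labels, solves pattern matching. Say that a solution *fails* at a query $x$ if (1) is violated for $x$ and two context examples. Every miss is a failure, however ties are broken.

Let $\varepsilon$ be the bound in (b), so $\varepsilon m\ge16$. Let $\mathcal B$ be the event that some solution has failure probability greater than $\varepsilon$. Draw $m$ further inputs. Given any context in $\mathcal B$, a Chernoff bound shows that such a solution fails on at least $\varepsilon m/2$ of them with probability at least $1/2$.

By exchangeability, we may fix all $2m$ inputs and choose the context as a uniform $m$-element subset. There are at most $M(2m+1)^r$ pairs of a head and a binding to values among these inputs. For each pair, take as conflicts the triples of distinct indices violating (1), with $i$ in the query role. Lemma D.1 and a union bound give
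$$\Pr(\mathcal B)\le2M(2m+1)^{r+1}2^{-\varepsilon m/16}=\delta.$$

This proves (b). Taking $\delta=1/m$ gives $R_m=O((s^*+1)\log m/m)$ for $m\ge2$, which yields the bound on $n^*$. Part (a) yields the bound on $s^*$; the infimum defining $R_n$ is attained because $X$ is finite. □

## E PROOF OF PROPOSITION 3.3

**(a)** Let $C=C_u$ be as in Fact A.4. The product class $C^j$ on $[j]\times[u]$ has VC dimension at most $j$. Add two inputs $z_0,z_1$. For $c\in C^j$, let $h_c$ have the blocks $\{z_0\}\cup c^{-1}(0)$ and $\{z_1\}\cup c^{-1}(1)$, with all other inputs singletons.

*Context length.* Let $F\subseteq H(A,Q)$ be a pseudo-cube with $|Q|\ge5$. Each member takes at most two values. Some member takes exactly two, say $a$ and $b$, because a neighbor of a constant map is not constant.

Fix one coordinate where that member equals $a$ and one where it equals $b$. The remaining pseudo-cube has values in $\{a,b\}$, so it is the full binary cube. Discarding $z_0,z_1$ leaves at least $|Q|-4$ points on which $C^j$ realizes every binary pattern or its complement. It thus realizes at least half of all patterns there, and Sauer's lemma gives $|Q|-4\le2j+1$. Hence $D_n\le2j+5$, and $n^*=O(j)$ by Theorem 3.1.

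*Code length.* Let
$$p=\max_\lambda\ \min_{c\in C}\ \Pr_{g\sim\lambda}(g\text{ extends }c),$$
where $\lambda$ ranges over distributions on $\{0,1\}^{[u]}$. Since $|C|\le3^u$, drawing $\lceil2u/p\rceil$ functions from an optimal $\lambda$ gives a disambiguation with positive probability. Thus $p\le3u/L_u$.

By minimax, there is a distribution on $C$ under which any fixed total function is an extension with probability at most $p$. Its $j$-fold product shows that every disambiguation of $C^j$ has at least $(L_u/3u)^j$ members.

Suppose $K$ serves $h_c$, with keys $\kappa_0,\kappa_1$ for $z_0,z_1$. Then $x\mapsto\mathbf 1[K(x,\kappa_1)>K(x,\kappa_0)]$ extends $c$. Each key has $r+1$ possibilities, so $M(r+1)^2\ge(L_u/3u)^j$. Since $\log_2(r+1)\le r$, we obtain $s^*\ge\frac j2\log_2(L_u/3u)$, as required.

**(b)** Take all factors with one arbitrary block and singletons elsewhere. Bind the slot to that block. For query $x$, give score $2$ to key $x$, score $1$ to the slot, and score $0$ to all other keys. This head serves every factor.

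Without slots, fix $x$. By (1), its block must be an initial segment of the ranking by $K(x,\cdot)$. One head therefore allows at most $N$ of the $2^{N-1}$ possible blocks of $x$.

**(c)** Divide $X$ into groups $\{u_i,v_i,w_i\}$. A factor either keeps a group as one block or splits off $w_i$, independently for each group. Let $K(x,a)$ be $3$ if $a=x$, be $2$ if $\{x,a\}=\{u_i,v_i\}$, be $1$ for other pairs in one group, and be $0$ otherwise. This head satisfies (1) for every factor. A context leaves at least $N/3-n$ groups unobserved, and their states remain independent fair bits. □

## F PROOF OF THEOREM 3.4

For finite $S$, let $V(S)$ be the space of real functions on $H$ that depend only on the partition induced on $S$. Its dimension is $|H_S|$. For a partition $P$ of $S$, let $\zeta_P(h)$ indicate that $h$ is constant on each block of $P$. These functions span $V(S)$, because the matrix of the refinement order is triangular with unit diagonal.

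**Lemma F.1.** *Let $k\ge0$, and suppose that no set of size $k+1$ or $k+2$ carries a pattern cube. Then, for every finite $S$ and every $U\subseteq H_S$,*
$$|H_S|\le(|S|+1)^k,\qquad\sum_{x\in S}\Big(|U|-\big|U|_{S\setminus\{x\}}\big|\Big)\le k|U|.\tag{4}$$
*In particular, $d\le2k$.*

*Proof.* We show by induction on $|S|$ that $V(S)$ is spanned by functions of at most $k$ points. This is immediate for $|S|\le k$.

Suppose $|S|\in\{k+1,k+2\}$. Every nonempty subfamily of $H_S$ has a member $P$ and a point $x$ such that no other member agrees with $P$ outside $x$. Starting from $H_S$, remove such members one at a time. The corresponding indicators of "agrees with $P$ outside $x$" form a triangular basis of $V(S)$. Each depends on fewer than $|S|$ points, so induction applies.

Suppose $|S|=m>k+2$. Given $P$, list $S$ as $x_1,\dots,x_m$ so that its blocks are intervals. Then $\zeta_P$ is a product of equality tests on consecutive points. It factors as $vw$, where
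$$v\in V(\{x_1,\dots,x_{k+2}\}),\qquad w\in V(\{x_{k+2},\dots,x_m\}).$$
Expand $v$ into functions of at most $k$ points. Each resulting term depends on at most $k+(m-k-1)=m-1$ points, so induction applies again.

It follows that $V(S)$ is spanned by those $\zeta_P$ in which at most $k$ points are not singletons. There are at most $\sum_{i\le k}\binom{|S|}i\,i!\le(|S|+1)^k$ of them. This proves the first inequality.

For the second, choose a basis of $\mathbb R^U$ from the restrictions of these functions. At most $\big|U|_{S\setminus\{x\}}\big|$ basis functions omit $x$, and each involves at most $k$ points. Summing over $x$ gives (4).

Finally, if $U$ is a pattern cube on $S$, every summand in (4) is at least $|U|/2$. Hence $|S|\le2k$. □

**Upper bound.** For $d<\infty$, apply the lemma with $k=d$. Define edges as in Appendix C, now including partitions in which $x$ is a singleton. By (4), Lemma C.1 applies with $b=d$. Use the same learner, answering "new" when the winner makes the query a singleton. Its error is at most $d/(n+1)$.

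**Lower bound.** Take a pattern cube on $m$ points, where $2\le m\le n+1$, and choose a member uniformly. Give each point mass $p=1/(n+1)$, and add the remaining mass to one point $x_0$.

Suppose the query $x\ne x_0$ is absent from the context. Condition on the partition outside $x$. There remain $\ell\ge2$ equally likely partitions. Select $\ell-1$ of them that attach $x$ to a nonempty block. If $J$ of those blocks are represented in the context, then those $J$ partitions and the unselected one have different correct answers. The error probability is therefore at least $J/\ell$.

A given block is represented while $x$ is absent with probability at least $np(1-2p)^{n-1}\ge1/(2e^2)>1/15$. Hence
$$R_n^+\ge\frac{m-1}{30(n+1)}\ge\frac m{60(n+1)}.$$

If $0<d\le n+1$, take $m=d$; no single point carries a pattern cube, so $m\ge2$. If $d>n+1$, apply Lemma F.1 with $k=\lfloor n/2\rfloor$. Since $d>2k$, there is a pattern cube on $k+1$ or $k+2$ points. Its size lies between $(n+1)/2$ and $n+1$, which gives $R_n^+\ge1/120$.

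**Identification.** Repeat the double-sample argument of Appendix D.2. Replace the pairs of heads and bindings by the at most $(2m+1)^d$ patterns of factors $g$ on the $2m$ inputs. Take as conflicts the pairs $(i,\{j\})$ on which $g$ and $h$ disagree about equality. Lemma D.1 and the same union bound give the stated estimate. □
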